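# A Short Proof of $o(1/K)$ Convergence for Recursive Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedRecu is a federated-learning algorithm that corrects client drift through a two-step recursion. Liu, Wang, and Wang proved that, for smooth convex loss functions and $\tau$ local updates per round, its optimality gap after $K$ rounds is $o(1/K)$ whenever the stepsize is at most $8/(13\tau L)$. We give a short, self-contained proof of this theorem that never estimates client drift. Within a round, the clients run gradient descent on convex functions that have the same gradient at the starting point. Their tangent planes there lead to a single inequality, which gives both the monotonicity and the summability of the optimality gap. The proof covers every stepsize below $1/(\tau L)$. One further estimate extends the conclusion to every stepsize below $2/(\tau L)$.

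## 1 Introduction

In federated learning (McMahan et al., 2017), clients save communication by taking several local steps between synchronizations. When their data differ, these steps pull them toward different minimizers. SCAFFOLD (Karimireddy et al., 2020) and FedLin (Mitra et al., 2021) counter this client drift by storing a correction to the local gradient. FedRecu (Liu et al., 2026a) obtains a correction from the two most recent iterates instead.

The main theorem of Liu et al. (2026a, Theorem 1) states that the optimality gap of FedRecu is $o(1/K)$ for convex $L$-smooth losses and stepsizes $0<\alpha\le 8/(13\tau L)$, with no restriction on heterogeneity. A companion paper (Liu et al., 2026b) obtains the same order for an algorithm that shares gradients. The proof for FedRecu rewrites the recursion as gradient tracking and bounds the distance of each local iterate from the last synchronized model. It then carries this bound through two separate estimates, one for the distance to a solution and one for the loss.

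Another view of drift correction is that each client works on its own loss plus a linear term (Mahajan et al., 2013; Shamir et al., 2014; Jiang et al., 2024). Tovmasyan et al. (2026) recently analyzed SCAFFOLD by applying the classical endpoint bound for gradient descent to these corrected losses. They use Hessian similarity to return to the global loss. We start in the same way, but return to the global loss through a one-line tangent-plane inequality. Our contributions are the following:

- **Simpler Proof**: The theorem of Liu et al. (2026a) follows by evaluating one inequality at two points. The only facts we use about the losses are the elementary bounds (2) below.
- **Wider Stepsize Range**: The same proof covers $0<\alpha<1/(\tau L)$ and gives an explicit bound on the sum of the gaps. A separate short argument reaches $0<\alpha<2/(\tau L)$. No constant larger than $2$ works for all $\tau$.

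## 2 Preliminaries

**Notations** The Euclidean inner product and norm on $\mathbb R^n$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Sums over $i$ or $j$ run over the clients $\mathcal S=\{1,\dots,N\}$. The stepsize is $\alpha>0$, the number of updates per round is the integer $\tau\ge1$, and we abbreviate $\theta=\alpha\tau L$.

### 2.1 Problem Setting

The clients solve

$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_i f_i(x) \tag{1}$$

under the hypotheses of Liu et al. (2026a, Theorem 1):

**Assumption 1.** *Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $L$-smooth, meaning that $\nabla f_i$ is Lipschitz with constant $L>0$.*

**Assumption 2.** *The function $f$ has a minimizer $x^*$.*

Every convex $L$-smooth function $\varphi$, and in particular $f$, satisfies

$$0\le \varphi(x)-\varphi(u)-\langle\nabla\varphi(u),x-u\rangle\le\frac L2\|x-u\|^2\qquad\text{for all }x,u\in\mathbb R^n. \tag{2}$$

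The left inequality is convexity. The right one follows by integrating the gradient along the segment from $u$ to $x$.

## 3 Main Results

Section 3.1 proves the observation that replaces the drift analysis. Section 3.2 recalls the algorithm, and Section 3.3 states the convergence results.

### 3.1 Tangent-Plane Mechanism

Given $z\in\mathbb R^n$, define the *corrected losses at $z$* by

$$\varphi_i(x)=f_i(x)+\langle\nabla f(z)-\nabla f_i(z),\,x\rangle .$$

They are convex and $L$-smooth, and they satisfy

$$\frac1N\sum_i\varphi_i=f,\qquad \nabla\varphi_i(z)=\nabla f(z)\quad\text{for every } i\in\mathcal S. \tag{3}$$

Let $u_1,\dots,u_N$ be any points, and let $\bar u$ be their mean. Apply the left side of (2) to each $\varphi_i$, use (3), and then apply the right side of (2) to $f$. This gives

$$\frac1N\sum_i\varphi_i(u_i)\ \ge\ f(z)+\langle\nabla f(z),\bar u-z\rangle\ \ge\ f(\bar u)-\frac L2\|\bar u-z\|^2. \tag{4}$$

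The lower bound depends on the points only through their mean. We therefore never need to know how far an individual client has moved.

### 3.2 Algorithm Description

**Algorithm 1** FedRecu (Liu et al., 2026a)

Each client chooses any $x_i(-2)\in\mathbb R^n$ and sets $x_i(-1)=x_i(-2)-\alpha\nabla f_i(x_i(-2))$. For $t=-1,0,1,\dots$, let

$$
\begin{aligned}
v_i(t)&=2x_i(t)-x_i(t-1)-\alpha\nabla f_i(x_i(t))+\alpha\nabla f_i(x_i(t-1)),\\
w_i(t)&=x_i(t-1)+\alpha\nabla f_i(x_i(t))-\alpha\nabla f_i(x_i(t-1)),
\end{aligned}
$$

and apply the first of the following rules whose condition holds:

- **(R1)** If $\tau$ divides $t+1$, set $x_i(t+1)=\frac1N\sum_j v_j(t)$.
- **(R2)** If $\tau$ divides $t$, set $x_i(t+1)=2x_i(t)-\frac1N\sum_j w_j(t)$.
- **(R3)** Otherwise, set $x_i(t+1)=v_i(t)$.

By (R1), all clients hold the same model at time $k\tau$ for each $k\ge0$. We write

$$z_k=x_i(k\tau),\qquad \Delta_k=f(z_k)-f(x^*)\ge 0 .$$

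### 3.3 Convergence Analysis

**Theorem 1** (Convex and Deterministic Case)**.** *Let Assumptions 1 and 2 hold, and let $0<\alpha<\frac1{\tau L}$. Then $\Delta_k$ is nonincreasing and*

$$\sum_{k=1}^\infty\Delta_k\le\frac{\|z_0-x^*\|^2}{2\alpha\tau}+\frac{\theta}{1-\theta}\,\Delta_0 . \tag{5}$$

*Consequently, for every $i\in\mathcal S$,*

$$\lim_{K\to\infty}K\big\{f(x_i(K\tau))-f(x^*)\big\}=0 .$$

*Proof.* Appendix A proves two lemmas, and Appendix B deduces the theorem. □

Since $8/13<1$, Theorem 1 contains the whole of Liu et al. (2026a, Theorem 1), including the endpoint $\alpha=8/(13\tau L)$. The next result is an addition and plays no part in that proof.

**Theorem 2** (Larger Stepsizes)**.** *Theorem 1 remains true for $0<\alpha<\frac{2}{\tau L}$, with $1-\theta$ replaced by $2-\theta$ in (5).*

*Proof.* The argument is given in Appendix C. □

**Remark 1.** *The constant $2$ is the best one valid for all $\tau$. Take $\tau=1$, $f_i(x)=\frac L2\|x\|^2$, and $\alpha=2/L$. Then $z_{k+1}=-z_k$, so the gap is a positive constant whenever $z_0\neq0$. We do not claim that $2$ is optimal for a fixed $\tau\ge2$.*

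**Remark 2.** *By monotonicity, $K\Delta_K$ is at most the right side of (5). The asymptotic rate thus comes with an explicit last-iterate bound for every $K\ge1$.*

## 4 Comparisons with Existing Works

### 4.1 Fewer Estimates

Table 1 compares our proof of Theorem 1 with Appendices B and C of Liu et al. (2026a). Their separate theorems on nonconvex losses and stochastic gradients are outside the scope of this paper. We know the companion paper (Liu et al., 2026b) only through its abstract, so it is not included in the table.

Table 1: Ingredients of the two proofs. Numbers in the middle column refer to Liu et al. (2026a).

| Ingredient | Liu et al. (2026a) | This paper |
|---|---|---|
| Description of a round | Matrix reformulation and tracking induction (Lemmas 2 and 4) | One conserved sum (Lemma 1) |
| Nonexpansiveness of a gradient step | Quoted (Lemma 3) | Not needed |
| Client-drift bound | Lemma 5 | Not needed |
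| Bound on accumulated gradients | Inequality (24) | Not needed |
| Distance and descent estimates | Derived separately, (25) and (26) | Two cases of Lemma 2 |
| Stepsize condition | $\alpha\tau L\le 8/13$ | $\alpha\tau L<1$ |

### 4.2 Sources of the Ingredients

The local update in Lemma 1 is that of FedLin (Mitra et al., 2021) without compression. Liu et al. (2026a) also arrive at this update, so Lemma 1 only shortens their reduction. Local models that match the global gradient, as in (3), go back at least to Mahajan et al. (2013) and Shamir et al. (2014). The gradient-descent bound (9) is classical (see Beck & Teboulle, 2009). The passage from monotonicity and summability to $o(1/K)$ is also classical, and both Lee & Wright (2019) and Liu et al. (2026a) use it.

The closest work in method is Tovmasyan et al. (2026), which builds on Jiang et al. (2024). They apply (9) to corrected losses and average over clients. They then bound the resulting comparison error by the disagreement between client endpoints, using a Hessian-similarity constant $\delta$, and absorb it into the distance terms. Their guarantee is $O(1/K)$ for the averaged iterate of SCAFFOLD with exact gradients. Their analysis also handles noise and captures a speedup when $\delta\ll L$, which ours does not.

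Our simplification is to replace that comparison by (4). The only error left is the squared length of the server step. Taking the current model as the comparison point then controls this error and also gives the monotonicity needed for a last-iterate $o(1/K)$ rate.

## 5 Conclusion

The $o(1/K)$ rate of FedRecu follows from the textbook analysis of gradient descent and the fact that all corrected losses have the same gradient at the synchronized model. This removes the drift analysis from the proof and widens the range of admissible stepsizes.

## A Supporting Lemmas for the Proof of Theorem 1

Fix $k\ge0$. Let $\varphi_i$ be the corrected losses at $z=z_k$, and consider gradient descent on each of them:

$$u_i(0)=z_k,\qquad u_i(h+1)=u_i(h)-\alpha\nabla\varphi_i(u_i(h)).$$

**Lemma 1.** *For every $\alpha>0$, we have $z_{k+1}=\frac1N\sum_i u_i(\tau)$.*

*Proof.* Let $c_i(t)=x_i(t+1)-x_i(t)+\alpha\nabla f_i(x_i(t))$ be the deviation from a plain gradient step. The initialization says that $c_i(-2)=0$. For $t\ge-1$, the definitions give

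$$v_i(t)=x_i(t)-\alpha\nabla f_i(x_i(t))+c_i(t-1),\qquad x_i(t+1)-v_i(t)=c_i(t)-c_i(t-1). \tag{6}$$

Rule (R2) is used only when all clients hold the same model. Since $w_j(t)=2x_j(t)-v_j(t)$, it then sets $x_i(t+1)=\frac1N\sum_jv_j(t)$, just as (R1) does. All three rules therefore give $\sum_ix_i(t+1)=\sum_iv_i(t)$. By (6), $\sum_ic_i(t)=0$ for all $t$.

The step at $t=k\tau$ uses (R1) or (R2). Averaging the first identity in (6) thus yields

$$x_i(k\tau+1)=z_k-\alpha\nabla f(z_k)=u_i(1),\qquad c_i(k\tau)=\alpha\big(\nabla f_i(z_k)-\nabla f(z_k)\big).$$

This proves the lemma for $\tau=1$. For $\tau\ge2$, the steps with $k\tau<t<k\tau+\tau-1$ use (R3), which leaves $c_i$ unchanged by (6). Hence

$$v_i(t)=x_i(t)-\alpha\nabla\varphi_i(x_i(t))\qquad\text{for }k\tau<t\le k\tau+\tau-1 .$$

It follows that $x_i(k\tau+h)=u_i(h)$ for $h\le\tau-1$ and that $v_i(k\tau+\tau-1)=u_i(\tau)$. Rule (R1) averages these last vectors to give $z_{k+1}$. □

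**Lemma 2.** *If $\alpha L\le1$, then for every $y\in\mathbb R^n$,*

$$2\alpha\tau\big\{f(z_{k+1})-f(y)\big\}\le\|z_k-y\|^2-\|z_{k+1}-y\|^2+\theta\|z_{k+1}-z_k\|^2. \tag{7}$$

*Proof.* Consider one step $u^+=u-\alpha\nabla\varphi_i(u)$. Use (2) at $u$ to bound $\varphi_i(u^+)$ from above and $\varphi_i(y)$ from below:

$$
\begin{aligned}
2\alpha\{\varphi_i(u^+)-\varphi_i(y)\}&\le2\langle u-u^+,u^+-y\rangle+\alpha L\|u^+-u\|^2\\
&=\|u-y\|^2-\|u^+-y\|^2-(1-\alpha L)\|u^+-u\|^2 .
\end{aligned}\tag{8}
$$

Since $\alpha L\le1$, we may drop the last term. Taking $y=u$ shows that $\varphi_i(u_i(h))$ is nonincreasing in $h$. Summing (8) over the $\tau$ steps, now for arbitrary $y$, therefore gives

$$2\alpha\tau\big\{\varphi_i(u_i(\tau))-\varphi_i(y)\big\}\le\|z_k-y\|^2-\|u_i(\tau)-y\|^2. \tag{9}$$

Average (9) over $i$. The mean of $\varphi_i(y)$ is $f(y)$ by (3). The mean of $u_i(\tau)$ is $z_{k+1}$ by Lemma 1, so (4) and the convexity of the squared norm give

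$$\frac1N\sum_i\varphi_i(u_i(\tau))\ge f(z_{k+1})-\frac L2\|z_{k+1}-z_k\|^2,\qquad \frac1N\sum_i\|u_i(\tau)-y\|^2\ge\|z_{k+1}-y\|^2 .$$

Substituting these two bounds proves (7). □

## B Proof of Theorem 1

Since $\alpha L\le\theta<1$, Lemma 2 applies. Taking $y=z_k$ in (7) gives

$$(1-\theta)\|z_{k+1}-z_k\|^2\le2\alpha\tau(\Delta_k-\Delta_{k+1}), \tag{10}$$

so $\Delta_k$ is nonincreasing. Taking $y=x^*$ in (7) and using (10) gives

$$\Delta_{k+1}\le\frac{\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2}{2\alpha\tau}+\frac{\theta}{1-\theta}(\Delta_k-\Delta_{k+1}).$$

The right side telescopes, which proves (5). Finally, monotonicity and the convergence of the series imply

$$0\le K\Delta_K\le2\sum_{K/2<k\le K}\Delta_k\longrightarrow0\qquad(K\to\infty).\qquad\square$$

## C Proof of Theorem 2

It suffices to establish (7) together with

$$(2-\theta)\|z_{k+1}-z_k\|^2\le2\alpha\tau(\Delta_k-\Delta_{k+1}). \tag{11}$$

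The argument of Appendix B then applies with (11) in place of (10).

Suppose first that $\tau=1$. Then $z_{k+1}=z_k-\alpha\nabla f(z_k)$ by Lemma 1. The computation (8) is valid for every $\alpha>0$. Applied to $f$, it gives (7) with the smaller coefficient $\theta-1$ in place of $\theta$. Setting $y=z_k$ in this stronger inequality gives (11).

Now let $\tau\ge2$. Then $\alpha L<1$, so (7) holds by Lemma 2. We use the standard fact (Nesterov, 2004, Theorem 2.1.5) that a convex $L$-smooth function $\varphi$ on $\mathbb R^n$ satisfies

$$\varphi(a)-\varphi(b)\ge\langle\nabla\varphi(b),a-b\rangle+\frac1{2L}\|\nabla\varphi(a)-\nabla\varphi(b)\|^2\qquad\text{for all }a,b\in\mathbb R^n .$$

Here we may replace $\frac1{2L}$ by the smaller number $\frac\alpha2$. Fix $i$ and write $g_h=\nabla\varphi_i(u_i(h))$, so that $g_0=\nabla f(z_k)$. Applying this fact to $\varphi_i$ and expanding the squares, we obtain

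$$
\begin{aligned}
\varphi_i(u_i(h))-\varphi_i(u_i(h+1))&\ge\frac\alpha2\big(\|g_h\|^2+\|g_{h+1}\|^2\big),\qquad 0\le h\le\tau-2,\\
\varphi_i(u_i(\tau-1))-\varphi_i(u_i(0))&\ge\frac\alpha2\big(\|g_{\tau-1}\|^2+\|g_0\|^2\big)-\alpha\sum_{h=0}^{\tau-1}\langle g_0,g_h\rangle .
\end{aligned}
$$

The left sides add up to zero, so $\sum_{h=0}^{\tau-1}\|g_h\|^2\le\sum_{h=0}^{\tau-1}\langle g_0,g_h\rangle$. Since $z_k-u_i(\tau)=\alpha\sum_{h=0}^{\tau-1}g_h$, the Cauchy–Schwarz inequality gives

$$\|z_k-u_i(\tau)\|^2\le\alpha^2\tau\sum_{h=0}^{\tau-1}\|g_h\|^2\le\alpha\tau\langle\nabla f(z_k),z_k-u_i(\tau)\rangle .$$

Average over $i$, using Lemma 1 and the convexity of the squared norm, and then apply (2) to $f$:

$$\|z_{k+1}-z_k\|^2\le\alpha\tau\langle\nabla f(z_k),z_k-z_{k+1}\rangle\le\alpha\tau(\Delta_k-\Delta_{k+1})+\frac\theta2\|z_{k+1}-z_k\|^2 .$$

Rearranging gives (11). □
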